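# Packed N-Gramming: Long N-Grams in the Memory of Unigrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Known methods for finding frequent $n$-grams pay for the length $n$. Intergrams makes $n-2$ passes, and one-pass counters store $n$ symbols per candidate. We ask whether this cost is necessary, and show that it is not. For any $K\ge n$, a deterministic one-pass algorithm with $O(K)$ words estimates every $n$-gram count within $N/K$ on data of length $N$, and can spell out the frequent $n$-grams. It takes polylogarithmic amortized time per symbol, satisfies a tail bound on skewed data, and can count once per occurrence or once per sequence. Its memory is optimal for large alphabets. The algorithm compresses the keys of a Misra–Gries table and decrements whenever they do not fit. The analysis rests on intermediate grams that the algorithm never counts. We also obtain a deterministic one-pass sketch of $O(K\log N)$ words that estimates the number of occurrences of *every* string, of any length, within $N/K$.

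## 1 Introduction

This paper studies one question: "*do long $n$-grams need more memory to count than single symbols?*"

The question arises from the Intergrams algorithm of Curtin et al. (2025), which reaches the frequent $n$-grams through the frequent $3$-grams, $4$-grams, and so on. Each intermediate length costs a pass over the data and a level in a trie. A counter algorithm needs only one pass, but $K$ counters come with $Kn$ symbols of keys. This looks unavoidable, since an arbitrary set of $K$ long $n$-grams cannot be written in much less space.

However, the keys are not arbitrary. They come from overlapping windows, and a key survives only if its substrings keep appearing. We show that this removes the factor $n$.

| Counts within $N/K$, in one deterministic pass | Counter algorithms | This paper |
|---|---|---|
| One length $n\le K$ | $K$ counters and $Kn$ symbols | $O(K)$ words |
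| All lengths up to $L$ | $KL$ counters and their keys | $O(K\log N)$ words, for unbounded $L$ |

For one length, the saving is a factor $\Theta(n)$ when a symbol fills a word. For bytes it is $\Theta(1+n/\log N)$, so it matters for long signatures and not for $6$-grams. Our results are theoretical, and we make no claim about throughput.

## 2 Problem Formalization and Notation

The dataset consists of sequences $s_1,\dots,s_m$ of total length $N$ over an alphabet of size $\sigma$, read one symbol at a time. The count of a nonempty string $y$ is one of

$$f(y)=\text{the number of occurrences of } y, \tag{1}$$

$$f(y)=\text{the number of sequences containing } y. \tag{2}$$

Intergrams targets count (2). We treat both.

When $n$ is fixed, we discard sequences shorter than $n$. Let $f_1\ge f_2\ge\cdots$ be the $n$-gram counts, and define

$$F_k=\sum_{i>k}f_i,\qquad T_k=F_k+(n-1)m .$$

Thus $T_k$ is the mass outside the top $k$, plus the positions too near the end of a sequence to start an $n$-gram. Note that $T_k\le T_0\le N$.

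For a set $X$ of $n$-grams, $d_j(X)$ is the number of distinct $j$-grams occurring in members of $X$. It is zero for $j>n$. A word has $\Theta(\log(N\sigma))$ bits, and logarithms are binary. The memory parameter satisfies $\max(n,2)\le K\le N$.

## 3 Related Work

The counter algorithm of Misra and Gries (1982) has error at most $N/K$ with $K$ counters. Berinde et al. (2009) sharpened this to the tail bound $F_k/(K-k)$, also for Space-Saving. We use the add-then-subtract form found in Agarwal et al. (2012). All of these treat keys as indivisible. Random hashing shortens keys, but the items to be reported are still stored in full (Bhattacharyya, Dey, and Woodruff 2016).

Algorithms built for $n$-grams use further passes. KiloGrams (Raff et al. 2019) and Zipf-Gramming (Raff et al. 2025) count hashes and then reread the data. Their accuracy guarantees, like that of Intergrams, assume Zipfian counts. For substrings of varying length, Dinklage, Fischer, and Prezza (2024) combine Misra–Gries with an LZ78 trie. Bernardini et al. (2025) show that this and another adaptation of item counters can fail to find the frequent substrings.

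The closest space bounds come from two other settings. Overlaps let one store *all* distinct $n$-grams of a text in about a constant number of words each (Bille, Cording, and Gørtz 2013; Díaz-Domínguez, Leinonen, and Salmela 2024). Nothing is evicted there, so memory grows with the data. Orlandi and Venturini (2011) give an index of $O(K)$ words that estimates all substring counts within $N/K$, but build it offline from the whole text. Our Theorem 3 is a streaming counterpart of that index. We know of no earlier deterministic one-pass algorithm with either of our bounds.

We borrow two tools. Block trees are due to Belazzougui et al. (2021), and we count their blocks as Kociumaka, Navarro, and Prezza (2023) do, following the link between compression and distinct substrings found by Raskhodnikova et al. (2013). We compare strings with difference covers (Burkhardt and Kärkkäinen 2003).

## 4 Misra–Gries Memory Problems

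A *table* assigns a nonnegative integer counter $c(x)$ to each $n$-gram. Its *keys* are the $n$-grams with positive counters. A *decrement* subtracts one from every positive counter.

Data enter the table in *batches*. Cut each sequence into *pieces*, where piece $i$ is the substring covered by the $n$-grams starting in $[iK,(i+1)K)$. A piece is shorter than $2K$, and each position lies in at most two pieces.

- Under count (1), a batch is a group of consecutive pieces, closed once their total length reaches $K$. We let $g(x)$ be the number of occurrences of $x$ in these pieces.
- Under count (2), sequences of length at most $K$ are grouped in the same way, and a longer sequence is a batch by itself. We let $g(x)$ be the number of sequences in the batch that contain $x$.

Adding a batch sets $c\leftarrow c+g$. After all batches and $D$ decrements, $f(x)-D\le c(x)\le f(x)$ for every $x$.

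Two obstacles stand in the way of shrinking the keys. First, a key can be written as a neighbor plus one symbol, but a decrement may evict the neighbor and spare the key. Second, short sequences offer no overlaps.

**Observation 1.** *If the data are $k$ distinct sequences of length $n$, then $F_k=0$, yet exact counts require $\log\binom{\sigma^n}{k}$ bits.*

So a tail bound in memory independent of $n$ must charge something for sequence boundaries. This is why we use $T_k$. If the average sequence contributes at least $n$ to $F_k$, then $T_k\le 2F_k$.

## 5 Warmup: Intermediate Grams Are Few on Average

A table can contain far more $j$-grams than keys. It cannot do so for long, because each decrement at which $y$ lies inside a key is paid for by an occurrence of $y$.

**Lemma 1.** *Add any subset of the batches, and perform $D$ decrements at arbitrary moments between additions. Let $X_t$ be the key set just before decrement $t$. For all $1\le j\le n$ and $k\ge0$,*

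$$\sum_{t=1}^D d_j(X_t)\le kD+\kappa T_k,$$

*where $\kappa=2$ under count (1) and $\kappa=1$ under count (2).*

Suppose that $X$ can be stored in $\sum_j\pi_jd_j(X)$ words, and that we decrement only when memory overflows. Lemma 1 then gives error $O(N/K)$ in $K\sum_j\pi_j$ words. A trie has $\sum_jd_j(X)$ nodes below its root, so its weights sum to $n$. We need a representation whose weights sum to a constant.

## 6 Packgrams: Packed $n$-gramming

We pack a set $X$ of $n$-grams in two stages. The first uses lengths near $n$, and the second uses lengths near $1$. Let $h$ be the largest power of two with $h\le n$. Let $b$ be the smallest power of two with $b\ge\log(2n)$, so that $b\le 2n$.

**Stage 1: long overlaps.** Set $A_1=X$. For $\ell=2,4,\dots,h$, call the $\ell$ substrings of length $n+1-\ell$ of a key its *windows*. Scan $A_{\ell/2}$ in lexicographic order. Keep a key in $A_\ell$ if its windows differ from each other and from all windows of the keys already kept in $A_\ell$.

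A key that is not kept has the form $uvu'$, where $|u|+|u'|=\ell-1$ and one of the following holds.

- The window $v$ equals a window of a key in $A_\ell$. We store a pointer to that window.
- The window $v$ equals the window starting $p\le|u|$ positions earlier in the same key. Then $v$ is a prefix of $qqq\cdots$, where $q$ is the last $p$ symbols of $u$. We store $p$.

The strings $u,u'$ are the key's *literals*. A key in $A_h$ is its own literal. Hence a key whose last set is $A_\ell$ has at most two literals, of total length less than $2\ell$. Concatenate all literals into a string $U$, and pad it with fewer than $b$ symbols to a multiple of $b$. Each key records where its literals lie.

**Stage 2: short repeats.** Store $U$ as a block tree. Let $B_b$ consist of all aligned blocks of length $b$. For $\lambda=b,b/2,\dots,2$, each half of each block in $B_\lambda$ points to its leftmost occurrence in $U$. The aligned blocks of length $\lambda/2$ that meet these occurrences form $B_{\lambda/2}$. A pointer consists of at most two such blocks and an offset. Blocks in $B_1$ store their symbol. Following pointers reads any symbol of $U$ in $O(1+\log b)$ time.

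The packed set occupies $O(\operatorname{size}(X))$ words, where

$$\operatorname{size}(X)=|X|+\frac1b\sum_\ell \ell|A_\ell|+\sum_\lambda|B_\lambda| .$$

The middle term is included to control the running time.

**Lemma 2.** *There is a probability vector $(\pi_1,\dots,\pi_n)$, depending only on $n$, such that every set $X$ of $n$-grams satisfies*

$$\operatorname{size}(X)\le 26n+58\sum_{j=1}^n\pi_jd_j(X).$$

The algorithm is Misra–Gries with a different test for a full table.

> **Algorithm 1: Packgrams**
>
> 1. Set $c\leftarrow0$ and $E\leftarrow0$.
> 2. For each batch $g$:
>    - Set $c\leftarrow c+g$.
>    - While the key set has $\operatorname{size}>200K$, decrement and add one to $E$.
>    - Pack the keys, then discard the previous packed table and the batch.
> 3. Return $c$ and $E$.

Under count (2), a long sequence may not fit in memory. We collect its distinct $n$-grams in a second packed table, one piece at a time and without decrements. If that table's size exceeds $200K$, we *skip* the sequence and add one to $E$.

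There is no room to unpack a table, so updates must work on packed keys. A *source* consists of $O(1)$ packed sets of size at most $200K$, together with plain strings of total length $O(K)$.

**Lemma 3.** *Given $O(K)$ references to $n$-grams in a source, we can sort them in $O(K)$ words and $O(K\log^7K)$ deterministic time. Within the same bounds, we can either pack the set $X$ they form or correctly report that $\operatorname{size}(X)>200K$.*

## 7 Theory: Error, Optimality, and All Lengths

By Lemma 2, a table overflows only if it holds many intermediate grams. By Lemma 1, this happens rarely.

**Theorem 1.** *Under either count, Packgrams makes one deterministic pass using $O(K)$ words and $O(\log^7K)$ amortized time per symbol. For every $n$-gram $x$,*

$$f(x)-E\le c(x)\le f(x),\qquad\text{where}\qquad E\le\min_{0\le k<K}\frac{T_k}{K-k}\le\frac NK .$$

In particular, every $n$-gram with count above $E$ is a key and can be read from the table. A second pass makes the answer exact.

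**Corollary 1.** *If $f_k>0$ and $K>k+T_k/f_k$, then two deterministic passes and $O(K)$ words find the top-$k$ $n$-grams and their exact counts. In particular, $O(n+k+k/(a-1))$ words suffice if $(n-1)m\le F_k$ and, for some $a>1$, we have $f_i\le f_k(k/i)^a$ for all $i>k$.*

On heavier tails $T_k/f_k$ can greatly exceed $k$, as it does for ordinary counters. Success can always be checked without assumptions on the data: the output is correct whenever its $k$-th count exceeds $E$.

For large alphabets, the memory in Theorem 1 cannot be reduced.

**Theorem 2.** *Let $K\ge18$, $\sigma\ge K$, $2\le n\le K/3$, and $N\ge K^3$. Suppose a deterministic one-pass algorithm estimates all $n$-gram counts within $N/K$ on every dataset of length at most $N$. Under count (1) it needs $\Omega(K)$ words. Under count (2) it needs $\Omega(K\log\sigma)$ bits, which is $\Omega(K)$ words if $N=\sigma^{O(1)}$.*

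Finally, the length need not be chosen in advance. The suffixes that begin with a given string form a lexicographic interval, so a quantile summary of the suffixes would estimate every count. Suffixes are too long to store. We shorten them until Packgrams tables can name them, in a way that preserves their order.

**Theorem 3.** *A deterministic one-pass algorithm with $O(K\log N)$ words builds a sketch that estimates the number of occurrences of every nonempty string within $N/K$. Its time per symbol is polynomial in $K$ and $\log N$.*

## 8 Conclusion

For $n\le K$, counting $n$-grams within $N/K$ takes $O(K)$ words, the same bound as for single symbols. Intermediate grams explain why, although no pass has to be spent on them.

We do not know whether the factor $\log N$ in Theorem 3 is needed, or whether Theorem 1 is optimal for small alphabets such as bytes. We have not optimized the running time, and an implementation at disk speed would need a simpler way to repack.

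## References

- Agarwal, Cormode, Huang, Phillips, Wei, and Yi. 2012. Mergeable summaries. *PODS*.
- Belazzougui et al. 2021. Block trees. *J. Comput. Syst. Sci.*
- Berinde, Cormode, Indyk, and Strauss. 2009. Space-optimal heavy hitters with strong error bounds. *PODS*.
- Bernardini et al. 2025. Indexing strings with utilities. arXiv:2504.05917.
- Bhattacharyya, Dey, and Woodruff. 2016. An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems. *PODS*.
- Bille, Cording, and Gørtz. 2013. Compact q-gram profiling of compressed strings. arXiv:1304.5373.
- Burkhardt and Kärkkäinen. 2003. Fast lightweight suffix array construction and checking. *CPM*.
- Curtin, Lu, Raff, and Ranade. 2025. Intermediate N-Gramming: Deterministic and fast n-grams for large N and large datasets. arXiv:2511.14955.
- Díaz-Domínguez, Leinonen, and Salmela. 2024. Space-efficient computation of k-mer dictionaries for large values of k. *Algorithms Mol. Biol.*
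- Dinklage, Fischer, and Prezza. 2024. Top-k frequent patterns in streams and parameterized-space LZ compression. *SEA*.
- Fine and Wilf. 1965. Uniqueness theorems for periodic functions. *Proc. AMS*.
- Greenwald and Khanna. 2001. Space-efficient online computation of quantile summaries. *SIGMOD*.
- Kociumaka, Navarro, and Prezza. 2023. Toward a definitive compressibility measure for repetitive sequences. *IEEE Trans. Inf. Theory*. arXiv:1910.02151.
- Misra and Gries. 1982. Finding repeated elements. *Sci. Comput. Program.*
- Orlandi and Venturini. 2011. Space-efficient substring occurrence estimation. *PODS*.
- Raff et al. 2019. KiloGrams: Very large n-grams for malware classification. *LEMINCS*.
- Raff, Curtin, Everett, Joyce, and Holt. 2025. Zipf-Gramming: Scaling byte n-grams up to production sized malware corpora. *CIKM*.
- Raskhodnikova, Ron, Rubinfeld, and Smith. 2013. Sublinear algorithms for approximating string compressibility. *Algorithmica*.
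- Wang. 2024. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149.

## Appendix A: Proofs

We use the periodicity theorem of Fine and Wilf (1965): a string with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

### Proof of Lemma 1

For a function $g$ on $n$-grams and a $j$-gram $y$, put

$$g[y]=\max\{g(x): x\text{ contains }y\}.$$

Adding a batch raises $c[y]$ by at most $g[y]$. A decrement lowers $c[y]$ by one whenever some key contains $y$. Let $D_y$ be the number of sets $X_t$ with a member containing $y$. Since $c[y]$ starts at zero and stays nonnegative, $D_y\le\sum_g g[y]$.

Under count (2), $g[y]$ is at most the number of sequences in the batch containing $y$. Under count (1), fix an occurrence of $y$ inside $x$. Distinct occurrences of $x$ then give distinct occurrences of $y$, so $g[y]$ is at most the number of occurrences of $y$ in the batch's pieces. Each occurrence in the data lies in at most two pieces. In both cases $D_y\le\kappa f(y)$.

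Let $Y$ be the set of length-$j$ prefixes of the top-$k$ $n$-grams. An occurrence of a $j$-gram outside $Y$ either begins an $n$-gram outside the top $k$, or is one of the last $n-j$ occurrences of $j$-grams in its sequence. Each $n$-gram has only one length-$j$ prefix. Hence, under either count,

$$\sum_{|y|=j,\ y\notin Y}f(y)\le F_k+(n-j)m\le T_k .$$

Using $D_y\le D$ for $y\in Y$, we obtain $\sum_td_j(X_t)=\sum_yD_y\le kD+\kappa T_k$. ∎

### Proof of Lemma 2

Write $d_j=d_j(X)$. The windows of the keys in $A_\ell$ are all distinct, so

$$\ell|A_\ell|\le d_{n+1-\ell}. \tag{3}$$

This also holds for $\ell=1$. The literals have total length at most $2\sum_\ell\ell|A_\ell|$, so

$$|B_b|\le1+\frac2b\sum_\ell d_{n+1-\ell}. \tag{4}$$

Fix $\lambda<b$. Taking every third block of $B_\lambda$ gives at least $|B_\lambda|/3$ blocks whose starts are at least $3\lambda$ apart. Each meets the leftmost occurrence $[p,p+\lambda)$ of some $\lambda$-gram of $U$. Choose one such $p$ per block. The chosen positions differ by more than $\lambda$.

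For each chosen $p$, consider the $\lambda$ intervals $[i,i+2\lambda)$ with $p-\lambda<i\le p$. All these intervals are different, and each contains its $[p,p+\lambda)$. If such an interval lies in $U$, it is the leftmost occurrence of the string it spells, since an earlier copy would contain an earlier copy of the $\lambda$-gram. So these intervals spell distinct strings, and at most $d_{2\lambda}$ of them lie inside a single literal.

Every other interval starts before $U$ (fewer than $\lambda$ choices), in the padding (fewer than $b$), or in the last $2\lambda$ positions of a literal. Therefore

$$\frac{\lambda|B_\lambda|}{3}\le d_{2\lambda}+2b+\sum_{\text{literals }u}\min(2\lambda,|u|). \tag{5}$$

Let $u$ be a literal of a key whose last set is $A_\ell$. Since $|u|<2\ell$ and $\lambda$ ranges over powers of two,

$$\sum_\lambda\min(2,|u|/\lambda)\le2(1+\log\ell)+2\le4(1+\log\ell).$$

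That key has at most two literals and belongs to exactly $1+\log\ell$ of the sets $A_1,A_2,A_4,\dots$. Multiplying (5) by $3/\lambda$ and summing gives

$$\sum_{\lambda<b}|B_\lambda|\le3\sum_{\lambda<b}\frac{d_{2\lambda}}\lambda+12b+24\sum_\ell|A_\ell| .$$

Together with (3) and (4), this yields

$$\operatorname{size}(X)\le 12b+1+d_n+\sum_\ell\Big(\frac3b+\frac{24}\ell\Big)d_{n+1-\ell}+3\sum_{\lambda<b}\frac{d_{2\lambda}}{\lambda}.$$

There are $1+\log h\le b$ values of $\ell$. The coefficients of the $d_j$ therefore sum to at most $1+3+48+6=58$. Also $12b+1\le26n$. Drop the zero terms with $j>n$ and normalize the remaining coefficients to obtain $\pi$. ∎

### Proof of Lemma 3

Lemma 4 below compares two substrings of source $n$-grams in $O(b^4)$ time, and $b=O(\log K)$. This handles sorting. While packing, we add up the terms of $\operatorname{size}(X)$ after each level and stop if the total exceeds $200K$.

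*Stage 1.* Level $\ell$ examines $\ell|A_{\ell/2}|$ windows. By the stopping rule, all executed levels together examine $O(Kb)$ windows. Split $A_{\ell/2}$ into consecutive groups of at most $\lceil K/\ell\rceil$ keys, all but the last being full. A group has at most $2K$ windows, and there are $O(b)$ groups over all levels.

For each group, sort references to its windows into classes of equal strings. Enumerate the windows of the keys kept from earlier groups at this level. Search for each one, and mark any matching class with a pointer to it. Now scan the group's keys in order. Keep a key exactly when its windows lie in distinct unmarked classes, and then mark those classes. For a rejected key, the marked or repeated class supplies the pointer or period.

This uses $O(K)$ words and $O(Kb\log K)$ comparisons per group. The total time is $O(Kb^6\log K)$.

*Stage 2.* Represent the new string $U$ by its $O(K)$ literals, each a reference into the source. We have $|U|=O(Kb)$, and a symbol can be read in $O(\log K)$ time.

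At each level, sort the $O(K)$ half-blocks. Then scan $U$ from left to right, searching at each position for the substring of that length, and record the first match for each half-block. Direct comparison of at most $b$ symbols suffices, so a level takes $O(Kb^2\log^2K)$ time. Since $|B_{\lambda/2}|\le4|B_\lambda|$, the stopping rule keeps memory at $O(K)$ words. ∎

### Proof of Theorem 1

By Lemma 2 and $n\le K$,

$$\operatorname{size}(X)>200K\quad\Longrightarrow\quad\sum_j\pi_jd_j(X)>3K. \tag{6}$$

Fix $0\le k<K$, and let $D$ be the number of decrements. Averaging Lemma 1 with weights $\pi_j$ gives $3KD\le kD+\kappa T_k$. Hence

$$D\le\frac{\kappa T_k}{3K-k}\le\frac\kappa3\cdot\frac{T_k}{K-k}.$$

Under count (1), $E=D$ and $\kappa=2$, which proves the bound on $E$.

Under count (2), suppose a sequence is skipped when the second table holds the set $Z$. This is the set of $n$-grams of a single string, so $d_j(Z)\le|Z|+n-1$ for all $j$. By (6), $|Z|>2K$. The sequence therefore contributes more than $2K-k$ to $F_k$, and at most $F_k/(2K-k)$ sequences are skipped. Since $\kappa=1$,

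$$E\le\Big(\frac13+\frac12\Big)\frac{T_k}{K-k}.$$

Each decrement or skipped sequence costs each counter at most one, and nothing is overcounted. Thus $f(x)-E\le c(x)\le f(x)$.

All $n$-grams in use lie in the previous table, the second table, or the buffered input. These form a source. Adding a batch amounts to sorting $O(K)$ references and summing the counters of equal ones. Lemma 3 is invoked $O(1)$ times per batch, per piece of a long sequence, and per decrement. There are $O(N/K)$ of each, which gives the time and memory bounds. ∎

### Proof of Corollary 1

Theorem 1 gives $E<f_k$, so every $n$-gram with count at least $f_k$ is a key. In the second pass, hold the keys fixed and match them against each group of pieces using Lemma 3. Under count (2), each key also remembers the last sequence that incremented it. This gives exact counts, while every non-key has count at most $E$.

Under the Zipf assumption, $F_k\le f_k\int_k^\infty(k/t)^a\,dt=kf_k/(a-1)$. Hence $T_k/f_k\le2k/(a-1)$. ∎

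### Proof of Theorem 2

Let $L=\lfloor K/3\rfloor\ge n$, and let $s$ consist of $L$ distinct symbols. Take as data $\lfloor N/L\rfloor>2N/K$ copies of $s$, each a separate sequence. Under either count, an estimate exceeds $N/K$ exactly when the $n$-gram occurs in $s$. Since $n\ge2$ and the symbols are distinct, these $n$-grams determine $s$. There are at least $(2\sigma/3)^L$ choices of $s$, so $\Omega(K\log\sigma)$ bits are needed.

For count (1), we use Theorem 1.1 of Wang (2024). For $r\ge2$ and $N'\ge3r$, any deterministic one-pass algorithm that estimates all letter counts of a string in $[r]^{N'}$ within $N'/(3(r-1))$ needs $\Omega(r\log(N'/r))$ bits.

Put $r=\lfloor K/9\rfloor$ and $N'=\lfloor N/(2n)\rfloor\ge N/(3n)$. Replace each letter $\alpha$ by the sequence $\alpha^{2n-1}$, which contains $\alpha^n$ exactly $n$ times. Dividing the estimate for $\alpha^n$ by $n$ gives the count of $\alpha$ within

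$$\frac N{Kn}\le\frac{3N'}K\le\frac{N'}{3r}.$$

Moreover, $N'/r\ge9N/K^2\ge9N^{1/3}$. So $\Omega(K\log N)$ bits are needed. The two bounds together give $\Omega(K\log(N\sigma))$ bits. ∎

### Proof of Theorem 3

We take $K$ to be a power of two and prove error $4N/K$. Increasing $K$ by a constant factor gives the theorem.

We use the summary of Greenwald and Khanna (2001). It is deterministic and accesses items only through comparisons. On $N$ items from a totally ordered set, it stores $O(K\log(2+N/K))$ items. For each rank $r$, it returns a stored item whose rank is within $N/K$ of $r$.

*Admissible strings.* Call a string *admissible* if it has length at most $2K$ or has a period at most $K$. Prefixes of admissible strings are admissible. Occurrences of any other string start more than $K$ positions apart and have length above $K$. There are at most $N/K$ of them, so we answer zero for such a string.

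We need the following fact.

> (∗) If a string has a period $p\le K$ and contains a string $z$ of length $2K$, then the shortest period $\rho$ of $z$ is a period of the whole string.

Indeed, $\rho\le p$, so the periodicity theorem gives $\rho\mid p$. The claim follows because $z$ contains a full period of length $p$.

*Rounds.* Process each sequence $s$ in rounds of $K$ starting positions $[e,e+K)$. The *frame* of a round is $s[e,e+3K)$, truncated at the end of $s$. Frames have total length at most $3N$.

For each power of two $\ell\le2K$, run Packgrams on $\ell$-grams with parameter $2K$ and count (1). Give it each frame as a separate sequence, and close the batch at the end of the frame. Closing batches early affects only the running time. These tables take $O(K\log K)$ words. An $\ell$-gram that is not a key after some round has at most $3N/(2K)$ occurrences in the frames so far.

*Known strings.* An admissible string $P$ with $1\le|P|\le2K$ is *known* if its prefix and suffix of length $2^{\lfloor\log|P|\rfloor}$ are current keys. A longer admissible string is known if its prefix of length $2K$ is known. The empty string is known. A known string is determined by its length and at most two key pointers, using (∗) when it is long.

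To *cut* an admissible string, replace it by its shortest unknown prefix, if it has one. The result is a known string followed by at most one symbol, so it takes $O(1)$ words.

Cutting preserves weak lexicographic order. To see this, let $Z$ be the longest common prefix of two strings. If $Z$ has an unknown prefix, both strings are cut to the same string. Otherwise, each retains $Z$ and its own next symbol, if any.

*Labels.* The initial label of position $i$ is the longest admissible string starting at $i$. In each round, we insert its positions into the quantile summary, update the tables, and cut all labels. Only the labels of stored positions are actually maintained. The previous tables are retained until these labels have been rewritten.

An initial label may run past the frame. In that case it contains the last $2K$ symbols $z$ of the frame. By (∗), it ends exactly where the shortest period of $z$ fails or the sequence ends. We read ahead to that point, retaining only $z$, the distance read, and the symbol that broke the period. This record lets us replay the input.

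A later frame either exhausts the record or has its last $2K$ symbols inside the same periodic stretch. In the latter case, (∗) shows that the same endpoint applies. So only one record is ever pending. Each initial label is described by its position in the frame and its length.

*A consistent order.* Place each new position after all positions whose current labels are at most its own, and before the rest. Since cutting preserves weak order, this defines one total order on all positions, along which the labels are always nondecreasing. Comparisons between a new position and stored ones are determined by their labels. The summary therefore runs correctly on this fixed total order.

*Queries.* For admissible $P$, the positions whose final labels begin with $P$ form an interval in this order. Count the ranks $r$ for which the summary returns a position in that interval. This estimates the interval's size within $2N/K$.

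Every position in the interval is an occurrence of $P$. An occurrence is missing only if its label was cut to a proper prefix of $P$. Let $t$ be the last round in which an occurrence is lost this way. After round $t$, some prefix of $P$ is unknown. Hence some substring $y$ of the first $2K$ symbols of $P$ has power-of-two length and is not a key.

Every occurrence of $P$ starting in a round up to $t$ gives its own occurrence of $y$ in that round's frame. So at most $3N/(2K)$ occurrences are missing, and the total error is below $4N/K$.

The tables and the summary take $O(K\log N)$ words. Labels can be compared and cut using their lengths and first $2K$ symbols, by (∗). This gives the time bound. ∎

### Comparing packed keys

**Lemma 4.** *A source can be preprocessed in $O(K)$ words and $O(Kb^3\log K)$ deterministic time so that any two substrings of its $n$-grams can be compared in $O(b^4)$ time.*

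*Proof.* Let $V$ be the concatenation of the source's literal strings and plain strings. We do not write it out. It has length $O(Kb)$, and a symbol can be read in $O(b)$ time. We first support queries $\operatorname{lce}(i,i')$, the length of the longest common prefix of the suffixes of $V$ at $i$ and $i'$.

Sample the positions whose residue modulo $b^2$ is less than $b$ or divisible by $b$. There are $O(K)$ of them. For any $i,i'$, write $i'-i\equiv\alpha b-\beta\pmod{b^2}$ with $0\le\beta<b$. Choose $0\le\delta<b^2$ with $i+\delta\equiv\beta$. Then $i+\delta$ and $i'+\delta$ both have sampled residues.

Sort the length-$b^2$ substrings at sampled positions, truncating at the end of $V$, and give equal substrings equal integer names. For each sampled residue, list the names in order of position. Build a suffix tree with lowest common ancestors on these lists. To answer a query, compare $\delta$ symbols directly, use the tree to skip equal names, and compare at most $b^2$ more symbols. This takes $O(b^3)$ time.

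Stage 1 pointers always lead to a higher level. A substring of a key therefore splits into $O(b)$ fragments. Each is either *plain*, meaning a substring of $V$, or *periodic*, meaning a substring of $q^\infty$ for a substring $q$ of $V$. We walk along the two fragment lists. Each step finds a mismatch or finishes a fragment, using $O(1)$ queries as follows.

- Two plain fragments need one query.
- A periodic fragment is a plain fragment followed by a prefix of $q^\infty$. To match $q^\infty$ against the suffix at $i$, first match $q$. If all of $q$ matches, the common prefix has length $|q|+\operatorname{lce}(i,i+|q|)$.
- Take two periodic fragments with periods $|q|\ge|q'|$. By the periodicity theorem, if they agree on $2|q|$ symbols, they agree until one ends. Those symbols of the first fragment form at most three plain fragments, so the previous case applies.

There are $O(b)$ steps, for a total of $O(b^4)$ time. ∎
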